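# On Mean-field Control as an Oracle for Imitation in Mean-field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether imitation learning in mean-field games reduces to mean-field control (MFC). Ramponi et al. (2023) showed that matching self-induced occupancy measures controls the Nash imitation gap up to a factor polynomial in the horizon $H$. They proposed to do so adversarially, with population-independent rewards and an MFC solver as the inner loop. We show that this scheme cannot avoid the exponential cost of behavioral cloning. For every Lipschitz constant $L>0$ of the dynamics, a learner with unlimited calls to an exact solver of this kind needs $(1+L)^{(2-o(1))H}$ demonstrations, and behavioral cloning attains this exponent. Arbitrary policy regularizers, an exact simulator and a Nash equilibrium solver do not help unless they are used exponentially often. In contrast, a single MFC call with a congestion reward gives a small gap from polynomially many demonstrations. This call does not match occupancy measures: we prove that matching them takes exponentially many calls, even with arbitrary population-dependent rewards.

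## 1 Introduction

In imitation learning (IL) for mean-field games (MFGs), a learner observes players from a population at Nash equilibrium. Without knowing the reward, it must return a policy that is nearly an equilibrium when everyone adopts it. Ramponi et al. [14] measure success by the exploitability of this policy, which they call the *Nash imitation gap* (NIG).

When the dynamics depend on the population, their bounds for behavioral cloning (BC) and for standard adversarial imitation are exponential in the horizon. They obtain a polynomial bound for a new proxy, MFC-ADV, which compares the expert's occupancy measure with the one that the imitating population generates itself. They write this proxy as a min-max problem over policies and population-independent rewards. If the min and the max can be exchanged, the inner problem is one of mean-field control (MFC). They therefore suggest replacing the reinforcement learning (RL) step of an adversarial method by an MFC solver. The exchange, the convexity of the set of occupancy measures, and the design of the algorithm are left open.

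We ask whether such a reduction exists. We give the learner a perfect solver, so that the difficulty of MFC itself plays no role, and we vary the objectives that the solver accepts. Our contributions are:

- We characterize when the set of occupancy measures is convex. The min and the max can always be exchanged at the exact expert measure, but at other targets the duality gap can be of order $H$.
- We prove that unlimited MFC calls with population-independent rewards do not improve the exponent of BC, even if the true reward is population-independent. The bound extends to regularized MFC, to Nash solvers and to exact simulation, with a nearly tight trade-off between demonstrations and queries.
- We show that one MFC call suffices if the reward may contain the congestion term $-\rho(s)$. No adversary is needed.
- We prove that minimizing the MFC-ADV proxy takes exponentially many calls even with arbitrary population-dependent rewards. For this solver, the proxy is exponentially harder than the goal it stands for.

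## 2 Background

### 2.1 Mean-field games

An MFG consists of a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a kernel $P(\cdot|s,a,\rho)$, a reward $r(s,a,\rho)$, a horizon $H$ and an initial distribution $\rho_0$. Here $\rho\in\Delta_{\mathcal S}$ is the population distribution. A policy $\pi=(\pi_0,\dots,\pi_{H-1})$ induces $\rho_0^\pi=\rho_0$ and
$$
\mu^\pi_n(s,a)=\rho^\pi_n(s)\pi_n(a|s),\qquad \rho^\pi_{n+1}=F(\mu^\pi_n),\qquad F(\mu):=\sum_{s,a}\mu(s,a)P(\cdot|s,a,\rho_\mu),
$$
where $\rho_\mu$ is the state marginal of $\mu$. We write $\mathbb P^\pi$ for the law of the trajectory $\tau=(s_n,a_n)_{n<H}$ of one player in this population.

A player who uses $\pi'$ in this population has state-action distributions $\mu_n^{(\pi)\pi'}$ and value
$$
V_r(\pi',\rho^\pi)=\sum_n\big\langle\mu_n^{(\pi)\pi'},r(\cdot,\cdot,\rho_n^\pi)\big\rangle .
$$
The NIG of $\pi$ is $\mathcal E(\pi)=\max_{\pi'}V_r(\pi',\rho^\pi)-V_r(\pi,\rho^\pi)$. The expert $\pi^E$ is a Nash equilibrium, meaning $\mathcal E(\pi^E)=0$. Its distributions are $\rho^E$ and $\mu^E$.

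We use the assumptions of [14], writing $L$ for their $L_P$. For all $s,a,\rho,\rho',n$,
$$
\|P(\cdot|s,a,\rho)-P(\cdot|s,a,\rho')\|_1\le L\|\rho-\rho'\|_1,
$$
$$
|r(s,a,\rho)-r(s,a,\rho')|\le L_r\|\rho-\rho'\|_1,\qquad |r(s,a,\rho_n^E)|\le r_{\max}.
$$
An equilibrium exists whenever the kernel and the reward are continuous in $\rho$ [5, Prop. 1]. This includes time-dependent rewards, since the time can be appended to the state.

### 2.2 Imitation and its proxies

Define
$$
\epsilon^{\rm BC}(\pi)=\max_n\mathbb E_{s\sim\rho_n^E}\|\pi_n(\cdot|s)-\pi_n^E(\cdot|s)\|_1,\qquad \epsilon^{\rm MFC}(\pi)=\max_n\|\mu_n^\pi-\mu_n^E\|_1 .
$$
The second quantity is the MFC-ADV proxy. For $L>0$, Theorems 3 and 5 of [14] state that
$$
\mathcal E(\pi)\le\Big(H^2r_{\max}+2(1+L)^H\frac{L_r+r_{\max}}{L^2}\Big)\epsilon^{\rm BC}(\pi),\tag{1}
$$
$$
\mathcal E(\pi)\le\big((2L_r+r_{\max})H+3Lr_{\max}H^2\big)\,\epsilon^{\rm MFC}(\pi).\tag{2}
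$$

The learner receives $N$ independent trajectories from $\mathbb P^{\pi^E}$, with empirical distributions $\hat\mu_n$ and $\hat\rho_n$, and returns a policy $\pi^A$. By the Cauchy–Schwarz and McDiarmid inequalities, with probability at least $1-\zeta$,
$$
\max_n\|\hat\mu_n-\mu_n^E\|_1\le\varepsilon_N:=\sqrt{SA/N}+\sqrt{2\ln(H/\zeta)/N}.\tag{3}
$$
On this event the BC policy $\hat\pi_n=\hat\mu_n/\hat\rho_n$ has $\epsilon^{\rm BC}\le2\varepsilon_N$. By (1), BC therefore succeeds with $(1+L)^{2H}$ demonstrations, up to polynomial factors.

### 2.3 Solvers as oracles

The learner knows $\mathcal S,\mathcal A,H,\rho_0$ and $L$, and accesses $P$ through queries. There are three *basic queries*:

- A *kernel query* takes $\rho$ and returns the table $P(\cdot|\cdot,\cdot,\rho)$.
- A *rollout* takes $\pi$ and returns $\mu^\pi$.
- A *Nash call* takes a continuous reward $f_n(s,a,\rho)$ and returns an equilibrium $\pi$ for it, together with $\mu^\pi$.

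An *MFC call* takes a continuous function $\Phi$ and returns an exact maximizer $\pi$ of
$$
J(\pi)=\mathbb E_{\tau\sim\mathbb P^\pi}\big[\Phi(\tau,\pi,\rho^\pi)\big],
$$
together with $\mu^\pi$. We distinguish three restrictions.

- The call is *plain* if $\Phi$ depends only on $\tau$. This includes the inner problem of [14], where $\Phi=\sum_nf_n(s_n,a_n)$.
- It is *regularized* if $\Phi$ depends only on $(\tau,\pi)$. This includes the entropy bonus of GAIL [8], BC penalties and proximal terms.
- It is *population-aware* if $\Phi$ depends only on $(\tau,\rho^\pi)$. This includes MFC with any continuous reward $f_n(s,a,\rho)$.

An oracle is *valid* if all its answers are correct. A learner must work with every valid oracle, since otherwise the call $\Phi=0$ could simply return $\pi^E$. Learners may be adaptive, may use a discrete random seed, and have unlimited computation. They halt and respect their query budget on every input.

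## 3 Related works

For population-independent dynamics, occupancy matching reduces to polynomially many RL calls [1, 16]. The reduction averages the solver's answers, which is possible because occupancy measures form a convex set. The proposal of [14] is its mean-field analogue. Its authors caution that a direct substitution of the solver may not be enough, and our results make this precise.

Lambrecht and Laurière [12] extend (1) and (2) to common noise, and Liao et al. [13] give minimax rates for reward recovery in entropy-regularized MFGs. In finite-player Markov games, even exact occupancy matching can leave a large Nash gap [3, 17], which (2) rules out here. Simchowitz et al. [15] prove exponential lower bounds for imitation in continuous control without interaction with the environment. To our knowledge, no earlier work gives a lower bound for imitation with an MFC solver.

The closest constructions are the following two. Huang, He and Krause [9, Thm. F.9] hide a Lipschitz bump in the simplex to show that *solving* MFC from samples is exponentially hard. Yardim, Goldman and He [18, Thm. 3.3] amplify a small imbalance between groups of states to bound the quality of the mean-field approximation. A one-sided form of such amplification is the attractor example of [14]. We use both ideas. An exact solver would locate an isolated bump at once, so our main task is to hide the bump from the solver. Lower bounds with optimization oracles appear in online learning [7], and planting a witness at a location that no answer depends on is a classical oracle argument [2].

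Our upper bound combines squared-distance matching [11] with a reward for staying on the observed support. Ciosek [4] used the latter to imitate deterministic experts with one RL call. The analysis uses the performance difference identity [10] and the complementary slackness description of equilibria [6].

## 4 Imitation with an MFC solver

### 4.1 Exchanging the min and the max

Let $\mathcal K=\{\mu^\pi\}$ be the set of occupancy sequences and $\mathcal K_n=\{\mu_n^\pi\}$. Let $\mathcal R$ be the set of rewards $f_n(s,a)$ with values in $[-1,1]$. For a target sequence of distributions $\nu$, put
$$
\overline D(\nu)=\min_\pi\max_{f\in\mathcal R}\langle f,\nu-\mu^\pi\rangle=\min_\pi\sum_n\|\nu_n-\mu_n^\pi\|_1,\qquad \underline D(\nu)=\max_{f\in\mathcal R}\min_\pi\langle f,\nu-\mu^\pi\rangle .
$$
We have the following (proof in Appx. A).

**Proposition 1.**

1. *We always have $\overline D(\mu^E)=\underline D(\mu^E)=0$.*
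2. *The set $\mathcal K$ is convex if and only if, for every $n\le H-2$, the set $\mathcal K_n$ is convex and $F$ is affine on it.*
3. *For every $L>0$ and all large $H$, there are a nine-state game and a target $\nu$ with $\underline D(\nu)=0$ and $\overline D(\nu)\ge H/4096$.*

Convexity thus requires the population dynamics to be affine wherever the population can go. The exchange of values holds at $\mu^E$ regardless, but it gives no way to recover a policy. We now turn to that question.

### 4.2 Population-independent rewards: no gain over behavioral cloning

Both lower bounds use the following parameters. Fix $L>0$ and $\gamma\in(0,1)$, and let $H\ge H_0(L,\gamma)$, a threshold specified in Sec. 5. For $S\ge9$ and $N\ge1$, put $d=S-8$ and
$$
K=\Big\lfloor\frac{(1+L)^{(1-\gamma)H}}{16\,d\sqrt N}\Big\rfloor,\qquad M=K^d,\qquad Q^\star=\frac{M}{4\log_2(2M+1)}.\tag{4}
$$
Our main result is the following (proof in Appx. B.2).

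**Theorem 1.** *Suppose $M\ge8$. Consider a learner that uses $N$ demonstrations, any number of plain MFC calls, and at most $Q^\star$ further queries, each a basic query or a regularized MFC call. Then there exist an MFG with $S$ states, $S-6$ actions and an $L$-Lipschitz kernel, a Nash expert, and a valid oracle, such that*
$$
\mathbb E\big[\mathcal E(\pi^A)\big]\ge\frac{\gamma^3H}{5120}\qquad\text{and}\qquad\Pr\Big[\epsilon^{\rm MFC}(\pi^A)\ge\frac{\gamma^2}{64}\Big]\ge\frac12 .
$$
*The reward of this MFG depends only on the player's state and takes values in $[-1,1]$.*

**Discussion.** Take $S=9$. With plain calls alone, the gap is of order $H$, the worst possible order, whenever
$$
N\le2^{-14}(1+L)^{2(1-\gamma)H}.
$$
Since $\gamma$ is arbitrary, the exponent $2H$ of BC is optimal among these learners. This holds for every rule for updating the adversary and for every way of combining the iterates. It holds although the true reward belongs to the adversary's class $\mathcal R$.

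The number of queries in Theorem 1 is close to that of tabulating the kernel near the data (proof in Appx. B.5).

**Proposition 2.** *For every $\epsilon>0$, there is a learner that makes at most $H\big(1+2\varepsilon_N(1+L)^H/\epsilon\big)^{S-1}$ kernel queries and achieves $\epsilon^{\rm MFC}(\pi^A)\le2\varepsilon_N+2\epsilon$ on the event (3).*

### 4.3 Population-dependent rewards: one call is enough

Consider the reward
$$
\hat f_n(s,a,\rho)=-\rho(s)+2\hat\rho_n(s)-\frac1{SA}\mathbb 1\{\hat\mu_n(s,a)=0\}.\tag{5}
$$
It depends on the population only through the congestion term $-\rho(s)$. This term removes the obstruction (proof in Appx. B.3).

**Theorem 2.** *In any MFG satisfying the assumptions of Sec. 2.1, let $\pi^A$ maximize $V_{\hat f}(\pi,\rho^\pi)$ up to an additive error $H/N$. Then*
$$
\mathbb E\big[\mathcal E(\pi^A)\big]\le6\big(L_rH+Lr_{\max}H^2\big)\sqrt{\frac SN}+6r_{\max}\frac{H^2SA}{N}.
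$$

The solver needs only polynomial accuracy. It does matter that it computes a social optimum: by Theorem 1, giving (5), or any other continuous reward, to a Nash solver fails. This supports the view of [14] that MFC is the right primitive.

### 4.4 Population-dependent rewards: the proxy remains hard

The reward (5) matches the expert's state distributions and keeps the population on the expert's support. It does not match the probabilities with which the expert mixes its actions. The next result shows that no small number of population-aware calls can do so (proof in Appx. B.4).

**Theorem 3.** *Suppose $M\ge8$. Consider a learner that uses $N$ demonstrations and at most $Q^\star$ queries, each a basic query or a population-aware MFC call. Then there exist an MFG with $S$ states, $S-6$ actions and an $L$-Lipschitz kernel, a Nash expert, and a valid oracle, such that $\epsilon^{\rm MFC}(\pi^A)\ge\gamma^2/64$ with probability at least $1/2$.*

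An unrestricted call can take $\Phi=-\max_n\|\rho_n^\pi\pi_n-\hat\mu_n\|_1$, which gives $\epsilon^{\rm MFC}\le2\varepsilon_N$ on the event (3).

**Discussion.** Fix $L$ and $S\ge9$, and let $N=(1+L)^{2\alpha H}$ with $0<\alpha<1$. The table gives the worst-case number of queries needed to reach accuracy $1/H$ for large $H$.

| Access | Nash imitation gap | MFC-ADV proxy |
|---|---|---|
| Plain calls only | impossible | impossible |
| Basic queries and regularized calls | exponential | exponential |
| Basic queries and population-aware calls | one | exponential |
| Unrestricted calls | one | one |

By Theorems 1 and 3, Proposition 2 and (2), each "exponential" entry is $(1+L)^{\kappa H}$ with
$$
(1-\alpha)(S-8)-o(1)\le\kappa\le(1-\alpha)(S-1)+o(1).
$$

## 5 The decoy mean-field game

In this game, the population's first move selects one of many small cells of the simplex. One cell is safe. Everywhere else the dynamics create a tiny imbalance, which then grows. The other cells are decoys, designed so that no permitted objective strictly prefers a safe cell to both kinds of decoy.

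**Parameters.** Put
$$
\beta=\gamma/4,\qquad p=\beta/H,\qquad\delta=(1+L)^{-(1-\gamma)H},\qquad\eta=L\delta/2 .
$$
Choose $H_0(L,\gamma)$ so that every $H\ge H_0$ satisfies
$$
\beta H\ge4,\qquad p\le L^2/8,\qquad\eta\le p/2.\tag{6}
$$
We assume $K\ge1$. By (4), $d\delta K\le1/(16\sqrt N)$, and in particular $\delta\le1/(16d)$.

**States and transitions.** The $d+8$ states are:

- a start state $\iota$, with $\rho_0(\iota)=1$;
- selector states $c_0,\dots,c_d$;
- an absorbing exit state $e=c_{d+1}$;
- a waiting state $o$;
- four absorbing states $z_{j,\sigma}$, for $j\in\{1,2\}$ and $\sigma\in\{\pm1\}$.

The actions are $0,\dots,d+1$, and action $a$ leads from $\iota$ to $c_a$. We write $x=x(\pi)$ for $\pi_0(\cdot|\iota)$ and identify it with $\rho_1^\pi$.

For $u\in[-p/2,p/2]^2$, let $\Lambda(u)$ be the distribution with mass $1-p$ on $o$ and mass $p/4+\sigma u_j/2$ on $z_{j,\sigma}$. Define the *imbalances* $y_j(\rho)=\rho(z_{j,+1})-\rho(z_{j,-1})$. The remaining transitions are
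$$
P(\cdot|o,a,\rho)=\Lambda\big(\operatorname{clip}(Ly(\rho))\big),\qquad P(\cdot|c_i,a,\rho)=\Lambda\big(u(c_i,a,\rho)\big)\quad(i\le d).
$$
Here clip truncates each coordinate to $[-p/2,p/2]$, and the *seed* $u$ is defined below.

**Cells.** Let $\mathbf 1_i$ be the point mass at $c_i$, and let $\bar x=\frac12\mathbf 1_0+\frac1{2d}\sum_{i=1}^d\mathbf 1_i$. There are $M$ *hidden* centers
$$
x^k=\bar x+\delta\sum_{i=1}^dk_i(\mathbf 1_i-\mathbf 1_0),\qquad k\in\{1,\dots,K\}^d,
$$
each with an unknown label $\omega_k\in\{-1,0,1\}$. There are also *guard* centers
$$
g^{i,b}=(1-t_b)\bar x+t_b\mathbf 1_i,\qquad0\le i\le d,\quad b\in\{\pm1\},\quad t_{-1}=\tfrac14,\quad t_{+1}=\tfrac12 .
$$
The guard $g^{i,b}$ has the fixed label $b$.

To each center $q$, attach the function $\max\{0,1-\|\rho-q\|_1/\delta\}$. We denote these functions by $\phi_\ell(\rho)$, and call $C_\ell=\{\phi_\ell>0\}$ a *cell*. The cells are disjoint (Lemma 4).

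**Variant I (for Theorem 1).** At every selector state and for every action, with sums over hidden and guard cells,
$$
u_1=\eta\Big(1-\sum_\ell\phi_\ell(\rho)\Big),\qquad u_2=\eta\sum_\ell\omega_\ell\phi_\ell(\rho).
$$
The first seed vanishes only at the centers. At a center, the second vanishes only if the label is $0$.

**Variant II (for Theorem 3).** Put $\operatorname{sg}(0)=1$ and $\operatorname{sg}(a)=-1$ for $a\ge1$. All seeds are zero except
$$
u_1(c_0,a,\rho)=\eta\Big(1-\sum_{k\text{ hidden}}\phi_k(\rho)\,\mathbb 1\{\omega_k\ne-\operatorname{sg}(a)\}\Big).
$$
At a center with label $\pm1$, only the actions of that sign are safe at $c_0$. At a center with label $0$, all actions are safe.

**Instances.** In an *instance*, exactly one hidden cell $k$ has label $0$. The expert has $x=x^k$, and from time $1$ on it plays the actions $0$ and $1$ with probability $1/2$ each. The true reward is one of the five functions
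$$
r^0(s)=-\mathbb 1\{s=e\},\qquad r^{j,\theta}(s)=\theta\big(\mathbb 1\{s=z_{j,+1}\}-\mathbb 1\{s=z_{j,-1}\}\big),\quad j\in\{1,2\},\ \theta\in\{\pm1\}.
$$
In the expert's population, the seeds at time $1$ vanish, and hence so do all imbalances. Every deviation therefore has value $0$ under $r^{j,\theta}$. Under $r^0$, the expert has the largest possible value, $0$. So the expert is a Nash equilibrium for all five rewards, in both variants.

**Locality.** Selector states are visited only at time $1$. Hence $\mathbb P^\pi$, $\mu^\pi$ and the values of all deviations against $\pi$ depend on $\omega$ only through the label of the hidden cell containing $x(\pi)$. If there is no such cell, they do not depend on $\omega$.

**Remark.** Within each variant, the MDP driven by the expert's population is the same in all instances, so the lower bounds survive free access to it. They also cover population-dependent output policies, because the decisive choice is made at time $0$, when the population is known.

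## 6 Conclusion

Whether imitation in MFGs reduces to MFC depends on the rewards that the solver accepts. With population-independent rewards, no black-box reduction improves the exponent of BC. With a congestion term, one call gives polynomial sample complexity. This reduction controls the Nash imitation gap directly, while the MFC-ADV proxy remains exponentially hard for the same solver.

These are worst-case statements about oracles. Theorem 2 does not make the MFC problem itself tractable, and our hard kernels are piecewise linear. The trade-off for smooth kernels is open, as is the exact dimension between $S-8$ and $S-1$ in the query exponent.

# Appendix

## A More details on the min-max problem

We prove Proposition 1.

**Item 1.** Taking $\pi=\pi^E$ gives $\overline D(\mu^E)=0$, and taking $f=0$ gives $\underline D(\mu^E)\ge0$. The inequality $\underline D\le\overline D$ always holds.

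**Item 2.** A sequence of distributions $(\mu_n)$ belongs to $\mathcal K$ exactly when $\rho_{\mu_0}=\rho_0$ and $\rho_{\mu_{n+1}}=F(\mu_n)$ for all $n\le H-2$. Indeed, such a sequence is generated by $\pi_n=\mu_n/\rho_{\mu_n}$. So for $\mu,\mu'\in\mathcal K$, the mixture $\lambda\mu+(1-\lambda)\mu'$ belongs to $\mathcal K$ exactly when
$$
F\big(\lambda\mu_n+(1-\lambda)\mu_n'\big)=\lambda F(\mu_n)+(1-\lambda)F(\mu_n')\qquad\text{for all }n\le H-2.
$$
Since $\mathcal K_n$ is a projection of $\mathcal K$, both implications follow.

**Item 3.** Take Variant I with $\gamma=1/2$, $d=N=1$ and all hidden labels equal to $+1$. Let $\nu$ be the expert's occupancy sequence in the instance obtained by changing one label to $0$.

By Lemma 6(ii), $\nu$ is a mixture of occupancy sequences that do not depend on the hidden labels. It therefore lies in the convex hull of $\mathcal K$, and $\underline D(\nu)=0$.

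The target has no mass on $e$ and no imbalance. By Lemma 5, every policy has either $x(e)>\beta$ or $\sum_n|y_j(\rho_n^\pi)|\ge\beta^3H/8$ for some $j$. Its distance to $\nu$ is thus at least $\min\{\beta(H-1),\beta^3H/8\}=H/4096$. ∎

## B Proofs of the main results

### B.1 Hiding the safe cell

Fix a variant. A *certificate* assigns signs $\pm1$ to some of the hidden cells. It *certifies* an answer to a query if that answer is correct for every $\omega\in\{-1,0,1\}^M$ that agrees with it.

A query is *blind* if the empty certificate certifies some answer. A query is *tame* if there is a list of at most $2M+1$ certificates, each with an answer that it certifies, such that every $\omega\in\{\pm1\}^M$ agrees with one of them. A certificate may be long. The next lemma only uses the fact that there are few of them.

**Lemma 1.** *Suppose $M\ge8$. If a learner makes at most $Q^\star$ tame queries and all its other queries are blind, then there are an instance, with safe cell $k$, and a valid oracle such that $\Pr[x(\pi^A)\in C_k]\le1/2$.*

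*Proof.* Fix a list for every tame query and a universally correct answer for every blind query. Draw $\omega\in\{\pm1\}^M$ and a hidden cell $k$ uniformly and independently. The instance is $\omega$ with $\omega_k$ replaced by $0$.

Both oracles below use the fixed answers for blind queries. For a tame query, the *reference oracle* selects the first certificate that agrees with $\omega$ and returns its answer. The *actual oracle* does the same if this certificate does not mention $k$, and otherwise returns any answer that is correct for the instance. The actual oracle is valid.

**Step 1: the demonstrations.** In a demonstration, $a_0\sim x^k$. The law of the rest of the trajectory given $a_0$ is the same in every instance. Define *reference data* by drawing $a_0\sim\bar x$ instead. We have
$$
\mathrm{KL}(x^k\|\bar x)\le\chi^2(x^k\|\bar x)=2\delta^2\Big(\sum_ik_i\Big)^2+2d\delta^2\sum_ik_i^2\le4(d\delta K)^2\le\frac1{64N}.
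$$
By Pinsker's inequality, replacing the $N$ demonstrations by reference data changes any probability by at most $\sqrt{1/128}<1/8$.

**Step 2: the queries.** Run the learner with the reference data and the reference oracle. This run is independent of $k$. Let $B$ be the set of cells mentioned by the selected certificates.

Condition on the data and on the learner's seed. Let $t$ be the sequence of positions of the selected certificates in their lists, padded to length $\lfloor Q^\star\rfloor$. It takes at most $(2M+1)^{Q^\star}$ values. It determines all queries and answers, the set $B=B(t)$, and the restriction of $\omega$ to $B(t)$. Hence $\Pr[t]\le2^{-|B(t)|}$, and
$$
\mathbb E|B|\le\sum_t\Pr[t]\log_2\frac1{\Pr[t]}\le Q^\star\log_2(2M+1)=\frac M4 .
$$

**Step 3: conclusion.** If $k\notin B$, the two oracles produce the same run on the reference data. The output of the reference run lies in at most one cell. Therefore, with the true data and the actual oracle,
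$$
\Pr[x(\pi^A)\in C_k]\le\frac18+\frac{\mathbb E|B|+1}{M}\le\frac18+\frac14+\frac18=\frac12 .
$$
By averaging, some pair $(\omega,k)$ satisfies the same bound. ∎

To apply the lemma, we split the policies into the compact sets
$$
\Pi_k=\{\pi:\|x(\pi)-x^k\|_1\le\delta\},\qquad\Pi_\varnothing=\{\pi:x(\pi)\text{ lies in no hidden cell}\}.
$$
Consider an MFC call with objective $J$. By locality and Lemma 4, $J$ does not depend on $\omega$ on $\Pi_\varnothing$, and depends only on $\omega_k$ on $\Pi_k$. Let $v_\varnothing$ be its maximum on $\Pi_\varnothing$, and let $v_{k,b}$ be its maximum on $\Pi_k$ when $\omega_k=b$.

**Lemma 2.** *All basic queries are tame. An MFC call is tame if*
$$
v_{k,0}\le\max\{v_{k,-1},v_{k,+1}\}\quad\text{for every hidden cell }k.\tag{7}
$$

*Proof.* The answer to a kernel query or a rollout depends on at most one label, so two certificates suffice.

Consider a Nash call. For each pair $(k,b)$ with $b=\pm1$, list one equilibrium with $x\in C_k$ under the label $b$, if there is one, with the certificate $\omega_k=b$. Also list one equilibrium in $\Pi_\varnothing$, if there is one, with the empty certificate. These answers are certified by locality. They cover every sign vector because an equilibrium always exists.

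Consider an MFC call. Its optimal value under $\omega$ is $\max\{v_\varnothing,\max_lv_{l,\omega_l}\}$. A *candidate* is either $\varnothing$ or a pair $(k,\pm1)$. A candidate $c$ *wins* for a sign vector $\omega$ if $v_c$ is the optimal value and, when $c=(k,b)$, also $\omega_k=b$.

For each candidate $c$ that wins for some sign vector, fix one such vector $\omega^c$ and list a maximizer attaining $v_c$. Its certificate copies $\omega^c$ on the cell of $c$, if there is one, and on every cell $l$ with $\max\{v_{l,-1},v_{l,+1}\}>v_c$.

This certifies the answer. We have $v_\varnothing\le v_c$, and the mentioned cells have value at most $v_c$, because $c$ wins for $\omega^c$. By (7), the other cells have value at most $v_c$ under all three labels.

Finally, take any sign vector $\omega$ and a candidate $c$ that wins for it. On a cell with $\max\{v_{l,-1},v_{l,+1}\}>v_c$, only one sign has value at most $v_c$, so $\omega_l=\omega^c_l$. The two vectors also agree on the cell of $c$. Thus $\omega$ agrees with the certificate of $c$. ∎

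### B.2 Proof of Theorem 1

Use Variant I.

**The queries.** For a regularized call, $J(\pi)=\sum_\tau\mathbb P^\pi(\tau)\Phi(\tau,\pi)$. By Lemma 6(i), the value of each $\pi\in\Pi_k$ under the label $0$ is the average of its values under the labels $\pm1$. This gives (7), so the call is tame.

For a plain call, Lemma 6(ii) gives $v_{k,b}\le v_\varnothing$ for all $k$ and all $b\in\{-1,0,1\}$. A maximizer over $\Pi_\varnothing$ is then a correct answer for every $\omega$, so the call is blind.

By Lemmas 1 and 2, there are an instance and a valid oracle for which $x=x(\pi^A)$ misses the safe cell with probability at least $1/2$.

**The gap.** Suppose that $x$ misses the safe cell. There are two cases.

- If $x(e)>\beta$, then $\epsilon^{\rm MFC}\ge\beta$. Under $r^0$, a player gains $x(e)(H-1)\ge\beta^3H/8$ by never exiting.
- Otherwise, Lemma 5 applies to some $j$, and $\epsilon^{\rm MFC}\ge|y_j(\rho_{H-1}^{\pi^A})|\ge\beta^2/4$. Let $\theta$ be opposite to the sign of $y_j$. Under $r^{j,\theta}$, the policy has value $-\sum_n|y_j(\rho_n^{\pi^A})|\le-\beta^3H/8$, whereas exiting has value $0$.

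In both cases $\epsilon^{\rm MFC}\ge\gamma^2/64$, and the gaps under the five rewards sum to at least $\beta^3H/8=\gamma^3H/512$. The law of $\pi^A$ does not depend on the true reward. Hence one of the five rewards gives an expected gap of at least $\frac15\cdot\frac12\cdot\gamma^3H/512$. ∎

### B.3 Proof of Theorem 2

We first bound the gap using only state distributions and supports. Let $Z_n=\{(s,a):\mu_n^E(s,a)=0\}$.

**Lemma 3.** *Every policy $\pi$ satisfies*
$$
\mathcal E(\pi)\le2(L_r+LHr_{\max})\sum_n\|\rho_n^\pi-\rho_n^E\|_1+2Hr_{\max}\sum_n\mu_n^\pi(Z_n).
$$

*Proof.* Let $W_n$ be the optimal value function of the MDP driven by $\rho^E$. Then $W_H=0$ and $|W_n|\le(H-n)r_{\max}$. Define
$$
q_n(s,a,\rho)=r(s,a,\rho)+\sum_{s'}P(s'|s,a,\rho)W_{n+1}(s'),
$$
$$
G_n(s,a)=W_n(s)-q_n(s,a,\rho_n^E),\qquad\xi_n(s,a)=q_n(s,a,\rho_n^\pi)-q_n(s,a,\rho_n^E).
$$
We have $0\le G_n\le2Hr_{\max}$ and $|\xi_n|\le(L_r+LHr_{\max})\|\rho_n^\pi-\rho_n^E\|_1$. Telescoping $W_n$ along the trajectory of a player who uses $\pi'$ gives
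$$
V_r(\pi',\rho^\pi)=\langle\rho_0,W_0\rangle+\sum_n\big\langle\mu_n^{(\pi)\pi'},\xi_n-G_n\big\rangle.\tag{8}
$$
For $\pi=\pi'=\pi^E$, we have $\xi_n=0$, and the left side equals $\langle\rho_0,W_0\rangle$ because the expert is an equilibrium. Hence $G_n$ vanishes outside $Z_n$.

For a general $\pi$, subtract (8) with $\pi'=\pi$ from (8) with $\pi'$ a best response. Since $G_n\ge0$, this gives
$$
\mathcal E(\pi)\le2\sum_n\|\xi_n\|_\infty+\sum_n\langle\mu_n^\pi,G_n\rangle,
$$
and the claim follows. ∎

Now let $U_n=\{(s,a):\hat\mu_n(s,a)=0\}$, which contains $Z_n$ almost surely. Expanding the square shows that $V_{\hat f}(\pi,\rho^\pi)=\sum_n\|\hat\rho_n\|_2^2-\mathcal L(\pi)$, where
$$
\mathcal L(\pi)=\sum_n\Big(\|\rho_n^\pi-\hat\rho_n\|_2^2+\frac{\mu_n^\pi(U_n)}{SA}\Big).
$$
For the expert,
$$
\mathbb E\|\rho_n^E-\hat\rho_n\|_2^2\le\frac1N,\qquad\mathbb E\,\mu_n^E(U_n)=\sum_{s,a}\mu_n^E(s,a)\big(1-\mu_n^E(s,a)\big)^N\le\frac{SA}N .
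$$
Since $\mathcal L(\pi^A)\le\mathcal L(\pi^E)+H/N$, we obtain $\mathbb E\,\mathcal L(\pi^A)\le3H/N$. It follows that $\mathbb E\sum_n\mu_n^{\pi^A}(Z_n)\le3HSA/N$. By the triangle, Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E\sum_n\|\rho_n^{\pi^A}-\rho_n^E\|_1\le\sqrt{SH}\Big(\sqrt{3H/N}+\sqrt{H/N}\Big)\le3H\sqrt{S/N}.
$$
Inserting both bounds into Lemma 3 proves the theorem. ∎

### B.4 Proof of Theorem 3

Use Variant II.

**The queries.** Consider a population-aware call, a policy $\pi\in\Pi_k$, and the label $\omega_k=0$. Let $\pi^a$ be $\pi$ modified to play $a$ with probability one at $c_0$ at time $1$.

Under the label $0$, all actions at $c_0$ have the same transition law. Hence $\rho^{\pi^a}=\rho^\pi$ and $\mathbb P^\pi=\sum_a\pi_1(a|c_0)\mathbb P^{\pi^a}$. Since $\Phi$ depends only on $(\tau,\rho^\pi)$, some action $a$ satisfies $J(\pi)\le J(\pi^a)$.

Changing the label from $0$ to $\operatorname{sg}(a)$ does not change the seed of action $a$, so it does not change $J(\pi^a)$. Thus $J(\pi)\le v_{k,\operatorname{sg}(a)}$, which gives (7). By Lemmas 1 and 2, there are an instance and a valid oracle for which $x(\pi^A)$ misses the safe cell with probability at least $1/2$.

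**The proxy.** Suppose that $x=x(\pi)$ misses the safe cell and that $\epsilon^{\rm MFC}(\pi)<\beta^2/4\le1/64$. Then $x(e)\le\beta$. For $a\in\{0,1\}$ we have $\mu_1^E(c_0,a)\ge\frac12\big(\frac12-\frac1{16}\big)=\frac7{32}$, and so $\mu_1^\pi(c_0,a)\ge1/8$.

Outside the safe cell, one of these two actions has $u_1=\eta$, and all seeds are nonnegative. Hence $y_1(\rho_2^\pi)\ge\eta/8$. Lemma 5 then gives $\|\rho_{H-1}^\pi-\rho_{H-1}^E\|_1\ge\beta^2/4$, a contradiction. So missing the safe cell forces $\epsilon^{\rm MFC}\ge\beta^2/4=\gamma^2/64$. ∎

### B.5 Proof of Proposition 2

Let $h=\epsilon(1+L)^{-H}$. For each $n$, take a maximal $h$-separated subset $\mathcal N_n$ of $\{\rho\in\Delta_{\mathcal S}:\|\rho-\hat\rho_n\|_1\le\varepsilon_N\}$. Comparing volumes in dimension $S-1$ gives $|\mathcal N_n|\le(1+2\varepsilon_N/h)^{S-1}$. Query the kernel at all these points.

Then search for points $q_n\in\mathcal N_n$ and distributions $\tilde\mu_n$, with state marginals $\tilde\rho_n$ and $\tilde\rho_0=\rho_0$, such that
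$$
\|\tilde\mu_n-\hat\mu_n\|_1\le\varepsilon_N,\qquad\|\tilde\rho_n-q_n\|_1\le h,\qquad\Big\|\tilde\rho_{n+1}-\sum_{s,a}\tilde\mu_n(s,a)P(\cdot|s,a,q_n)\Big\|_1\le Lh,
$$
with the last condition imposed for $n\le H-2$. On the event (3), $\tilde\mu=\mu^E$ is feasible. Return $\pi_n=\tilde\mu_n/\tilde\rho_n$ for any solution, and an arbitrary policy if there is none.

The errors $E_n=\|\rho_n^\pi-\tilde\rho_n\|_1=\|\mu_n^\pi-\tilde\mu_n\|_1$ satisfy $E_0=0$ and $E_{n+1}\le E_n+L(E_n+h)+Lh$. Hence $E_n\le2h\big((1+L)^n-1\big)\le2\epsilon$. The triangle inequality gives $\epsilon^{\rm MFC}(\pi)\le2\epsilon+2\varepsilon_N$. ∎

### B.6 Auxiliary lemmas

The first lemma checks the geometry and the Lipschitz assumption.

**Lemma 4.** *Distinct centers are at $\ell_1$-distance at least $2\delta$. For each $b\in\{\pm1\}$, every hidden center is a convex combination of $g^{0,b},\dots,g^{d,b}$. In both variants and for all labels, $P$ is a well-defined $L$-Lipschitz kernel.*

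*Proof.* Two hidden centers differ by $\delta$ times a nonzero integer vector with zero sum, so their distance is at least $2\delta$. Hidden centers are within $2d\delta K\le1/8$ of $\bar x$, while $\|g^{i,b}-\bar x\|_1=2t_b(1-\bar x(c_i))\ge1/4$. Two distinct guards differ by at least $1/8$ in some coordinate. Since $2\delta\le1/8$, the first claim follows.

The convex hull of the guards with label $b$ consists of the distributions on $\{c_0,\dots,c_d\}$ that dominate $(1-t_b)\bar x$ coordinatewise. Every hidden center dominates $\frac78\bar x$, which gives the second claim.

The cells are disjoint, so $|u_j|\le\eta\le p/2$ and the kernel is well defined. Moreover,
$$
\sum_\ell|\phi_\ell(\rho)-\phi_\ell(\rho')|\le\|\rho-\rho'\|_1/\delta .
$$
This is clear if at most one term is nonzero. Otherwise $\rho$ and $\rho'$ lie in cells with distinct centers $q$ and $q'$. The sum then equals $2-(\|\rho-q\|_1+\|\rho'-q'\|_1)/\delta$, and the bound follows from $\|q-q'\|_1\ge2\delta$.

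The seed is therefore Lipschitz in $\ell_1$ with constant $2\eta/\delta=L$. So is $\operatorname{clip}(Ly(\rho))$, because $y_1$ and $y_2$ involve disjoint coordinates of $\rho$. Finally, $\|\Lambda(u)-\Lambda(u')\|_1=\|u-u'\|_1$. ∎

The next lemma shows that a seed grows into a macroscopic imbalance.

**Lemma 5.** *Suppose that $x(e)\le\beta$ and $|y_j(\rho_2^\pi)|\ge\eta/8$. Then $y_j(\rho_n^\pi)$ has a constant sign for $n\ge2$, and*
$$
|y_j(\rho_{H-1}^\pi)|\ge\beta^2/4,\qquad\sum_n|y_j(\rho_n^\pi)|\ge\beta^3H/8 .
$$
*In Variant I, the hypothesis holds for some $j$ whenever $x(e)\le\beta$ and $x$ lies in no cell with label $0$.*

*Proof.* For $2\le n\le H-1$, the waiting mass is
$$
w_n=\rho_n^\pi(o)=(1-x(e))(1-p)^{n-1}\ge(1-\beta)^2\ge1-2\beta\ge\tfrac12 .
$$
For $2\le n\le H-2$, the imbalances obey
$$
y_j(\rho_{n+1}^\pi)=y_j(\rho_n^\pi)+w_n\operatorname{clip}\big(Ly_j(\rho_n^\pi)\big).\tag{9}
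$$
So the sign is constant, and $Y_n=|y_j(\rho_n^\pi)|$ satisfies $Y_{n+1}=Y_n+w_n\min\{LY_n,p/2\}$.

Let $T=\lceil(1-2\beta)H\rceil$ and $m=H-3-T$. By (6), $m\ge2\beta H-4\ge\beta H$.

Suppose that $LY_{T+2}<p/2$. Since $Y_n$ is nondecreasing, no clipping occurs before time $T+2$. Using $1+wL\ge(1+L)^w$ for $w\in[0,1]$, and $(1-2\beta)^2\ge1-\gamma$, we get
$$
Y_{T+2}\ge\frac\eta8(1+L)^{(1-2\beta)T}\ge\frac{\eta}{8\delta}=\frac L{16}.
$$
Then $LY_{T+2}\ge L^2/16\ge p/2$ by (6), a contradiction.

From time $T+2$ on, each step therefore adds at least $p/4$. Thus $Y_{T+2+t}\ge tp/4$ for $0\le t\le m$. This gives $Y_{H-1}\ge mp/4\ge\beta^2/4$ and $\sum_nY_n\ge pm^2/8\ge\beta^3H/8$.

In Variant I, outside the cells with label $0$ we have $|u_1|+|u_2|=\eta$. Since $y_j(\rho_2^\pi)=(1-x(e))u_j$, some $j$ has $|y_j(\rho_2^\pi)|\ge\eta/4$. ∎

The last lemma shows that one player's trajectory has the same law in the safe cell as in a decoy with a random sign.

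**Lemma 6.** *In Variant I, let $\pi\in\Pi_k$, and let $\mathbb P_b^\pi$ be its trajectory law when $\omega_k=b$.*

*(i) We have $\mathbb P_0^\pi=\frac12\big(\mathbb P_{-1}^\pi+\mathbb P_{+1}^\pi\big)$.*

*(ii) For each $b\in\{-1,0,1\}$, $\mathbb P_b^\pi$ is a mixture of trajectory laws of policies in $\Pi_\varnothing$.*

*Proof.* (i) The masses $w_n$ and the seed $u_1$ do not depend on $b$, so by (9) neither does $y_1(\rho_n^\pi)$. The second seed is $u_2=b\eta\phi_k(x)$. The recursion (9) is odd, so $y_2(\rho_n^\pi)$ under the label $b$ equals $b$ times its value under the label $+1$. The same holds after clipping.

Consequently, the only transition probabilities met by a player that depend on $b$ are those of entering $z_{2,\pm1}$. Each of them is affine in $b\in\{-1,0,1\}$. These states are absorbing, so a trajectory contains at most one such transition. Its probability is therefore affine in $b$.

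(ii) By (i), it suffices to treat $b=\pm1$. Write $x=x^k+v$ with $\|v\|_1\le\delta$. By Lemma 4, $x^k=\sum_i\lambda_ig^{i,b}$ for some convex weights $\lambda_i$.

Let $\pi^{(i)}$ be $\pi$ with its first move replaced by $g^{i,b}+v$. This is a distribution, because the selector coordinates of a guard are at least $1/(4d)\ge\delta$, and $v(e)=x(e)\ge0$. It lies within $\delta$ of a guard center, so $\pi^{(i)}\in\Pi_\varnothing$.

The policies $\pi$ and $\pi^{(i)}$ have the same exit mass. They also have the same seeds at time $1$, since they have the same offset $v$ from a center with label $b$. They therefore generate the same populations from time $2$ on, and the same conditional law of the trajectory given $a_0$. Since $x=\sum_i\lambda_i(g^{i,b}+v)$, we conclude that $\mathbb P_b^\pi=\sum_i\lambda_i\mathbb P^{\pi^{(i)}}$. ∎
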